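\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{rem}{\bf Remark}
\newtheorem{assum}{\bf Assumption}
\newtheorem{defn}{\bf Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Log}{Log}
\newcommand{\T}{^{\top}}

\title{\LARGE \bf Minimal Order of Settling Attitude Observers Using Intermittent\\ Linear Velocity and Single-Vector Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many real states are needed to estimate attitude without jumps from continuous gyroscope and accelerometer signals and from exact, synchronous, aperiodic samples of the body-frame velocity and of one inertial vector not collinear with gravity. The hybrid observer of Wang and Tayebi uses twelve. We consider all time-invariant observers that, like theirs, are \emph{settling}: they remain exact when correctly initialized at rest and, at rest under periodic sampling, converge locally exponentially to a state that repeats at every sample. In this class, the minimal order for local or almost global convergence is four if the estimate may jump, seven if it must be continuous, and eight if it must be $C^1$ or $C^\infty$. For global convergence the minimal orders are five, eight and eight. Logic variables and set-valued resets do not lower these bounds, and explicit observers attain each of them. If the state at rest may instead repeat every $p$ samples, the minimal order for a locally convergent continuous estimate is $3+\lceil 4/p\rceil$.
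\end{abstract}

\section{Introduction}
An attitude estimator integrates the angular velocity of a rigid body and removes the resulting drift with the help of known directions. Two such directions determine the attitude algebraically \cite{shuster}, and the complementary filter of \cite{mahony} combines them with a gyroscope to obtain almost global convergence on $SO(3)$. On an accelerating vehicle the accelerometer does not provide the direction of gravity. Velocity-aided observers recover this direction by estimating the linear velocity along with the attitude \cite{bonnabel,hua}.

Velocity sensors and magnetometers are often much slower than inertial sensors. One can correct the attitude impulsively when a sample arrives \cite{berkane2019}, but the jumps then propagate to any controller that uses the estimate. The usual remedy is to let auxiliary states absorb the jumps. This is done by inter-sample predictors \cite{karafyllis,khosravian} and by inter-sample injection terms; see \cite{ferrante} for a comparison of these architectures. For the velocity-aided problem with $N$ inertial vectors, Wang and Tayebi \cite{wang2021} obtained a continuous estimate with an observer on $SO(3)\times\mathbb R^{3N+6}$, which has twelve states when $N=1$. Their later observer for multi-rate vector measurements without velocity aiding evolves on $SO(3)\times\mathbb R^{3N}$ \cite{wang2022}.

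Recent work has reduced the number of measurement channels \cite{melis} and the order of particular navigation observers \cite{abi}. These results are constructions. We are not aware of any lower bound on the number of states that a continuous attitude estimate requires under intermittent measurements.

In this paper, we find that number for the problem of \cite{wang2021}, within the class of \emph{settling} observers. The class is defined by two properties of the observer in \cite{wang2021}, namely exactness after a correct initialization and exponential convergence to a fixed sampled state at rest. No particular structure is imposed. With one inertial vector and noise-free aperiodic samples, the answer is seven. Three states carry the attitude, three carry the correction that has not yet been applied, and one carries a single component of the velocity. We give an almost globally convergent observer of this order with smooth maps and explicit gains. We then show that no settling observer of order seven with a continuous estimate is globally convergent, because it cannot distinguish two particular attitudes at rest. Unlike the topological obstruction of \cite{bhat}, this one persists under discontinuous resets. An eighth state removes it and can also make the estimate $C^\infty$. Finally, we quantify what is saved when the observer may cycle through several modes at rest.

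\section{Preliminaries}
\subsection{Notations and Definitions}
The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, the unit sphere is $\mathbb S^2$, and $x^\times y=x\times y$. For $M\in\mathbb R^{3\times3}$, the vector $\psi(M)$ is defined by $\psi(M)^\times=(M-M\T)/2$. We write $X(\phi):=\exp(\phi e_1^\times)$ and use the coordinates $\theta\mapsto\exp(\theta^\times)$ near $I_3\in SO(3)$.

The rotation angle $\angle R\in[0,\pi]$ satisfies $\angle(R_1R_2)\le\angle R_1+\angle R_2$. The set $\Log R$ consists of all $z\in\mathbb R^3$ with $\exp(z^\times)=R$ and $\|z\|=\angle R$. For $x\in\mathbb S^2$, $\mathcal S(x)$ is the set of rotations of least angle that take $x$ to $e_1$. These two maps are single-valued and smooth for $\angle R<\pi$ and $x\ne-e_1$, respectively. A matrix is Schur if its eigenvalues lie in the open unit disc.

\subsection{A Local Stability Criterion}
\begin{lem}\label{lem:tri}
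Let $\Phi(x,\tau)$ be $C^1$, with $\Phi(0,\tau)=0$ for all $\tau$ in a compact set. Suppose that each $D_x\Phi(0,\tau)$ is lower triangular with diagonal entries in $(-1,1)$. Then the origin of $x_{k+1}=\Phi(x_k,\tau_k)$ is locally exponentially stable, uniformly over all sequences $\tau_k$ in that set.
\end{lem}
\begin{proof}
A fixed diagonal rescaling makes the off-diagonal entries so small that all these Jacobians have norm at most some $\gamma<1$. By compactness, the maps $\Phi(\cdot,\tau)$ are uniform contractions on a common ball.
\end{proof}

\section{Problem Statement}
The attitude $R\in SO(3)$ and the inertial velocity $v\in\mathbb R^3$ satisfy
\begin{equation}\label{eqn:plant}
\dot R=R\omega^\times,\qquad \dot v=g+Ra,
\end{equation}
where $g$ is the gravity vector. The angular velocity $\omega$ and the accelerometer output $a$ are piecewise continuous and known at all times. A solution of \eqref{eqn:plant} is called a \emph{motion}. The measurements
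\begin{equation}
v_m=R\T v,\qquad b=R\T r
\end{equation}
arrive at instants $t_1<t_2<\cdots$ that are not known in advance, where $r\in\mathbb S^2$ is known. Time is counted from a sampling instant $t_0=0$. The following assumption holds throughout.

\begin{assum}\label{assum}
One has $r\times g\ne0$, and $\tau_k:=t_{k+1}-t_k\in[T_m,T_M]$ for all $k\ge0$, where $0<T_m<T_M$.
\end{assum}

Every such sequence $\{t_k\}$ is called a \emph{schedule}. We choose the inertial axes so that
\begin{equation}
r=e_1,\qquad g=g_1e_1+g_3e_3,\qquad g_3>0 .
\end{equation}

An \emph{observer of order $n$} is a hybrid system
\begin{equation}\label{eqn:obs}
\underbrace{\dot\xi=F(\xi,\omega,a)}_{t\in[t_k,t_{k+1})}\quad
\underbrace{\xi^+\in G(\xi,v_m,b)}_{t=t_k,\ k\ge1}\quad \hat R=h(\xi)
\end{equation}
on an $n$-dimensional manifold $\mathcal M$ without boundary. The maps $F$ and $h:\mathcal M\to SO(3)$ are smooth, the flow is forward complete, and $G$ has nonempty values. Solutions are taken right-continuous. The manifold may be disconnected, so logic variables do not count towards $n$. Timers and held samples do count. We write $\varphi_t(\xi,a)$ for the flow of $F(\cdot,0,a)$ with constant $a$.

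\begin{defn}\label{def:settling}
Observer \eqref{eqn:obs} is \emph{settling} if there exist $\xi^*\in\mathcal M$ and $T\in[T_m,T_M]$ such that:
\begin{itemize}
\item[S1)] For every motion with $(R,v)(0)=(I_3,0)$ and every schedule, all solutions with $\xi(0)=\xi^*$ satisfy $\hat R\equiv R$.
\item[S2)] $G$ is single-valued and $C^1$ near $(\varphi_T(\xi^*,-g),0,r)$, and the map $\xi\mapsto G(\varphi_T(\xi,-g),0,r)$ fixes $\xi^*$ and has a Schur Jacobian there.
\end{itemize}
A settling observer is \emph{quiescent} if, in addition, $F(\xi^*,0,-g)=0$.
\end{defn}

Condition S2 concerns one motion, the body at rest, and one periodic schedule. It allows a timer that is reset at each sample, whereas quiescence does not. The observer of \cite{wang2021}, with positive weights and gains satisfying the matrix inequality in \cite[Theorem 2]{wang2021}, is settling and quiescent with $\xi^*=(I_3,0,g,r)$. Indeed, its zero error is invariant, and its linearized error map over one period is block triangular with Schur diagonal blocks.

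\begin{defn}
An observer is of \emph{class $C^l$}, $0\le l\le\infty$, if $t\mapsto\hat R(t)$ is $C^l$ for every solution whenever $\omega$ and $a$ are $C^\infty$. It is \emph{globally convergent} if $\hat RR\T\to I_3$ for every motion, schedule and solution. It is \emph{almost globally convergent} if, for each motion and schedule, this holds for all solutions starting outside a set of measure zero.
\end{defn}

The objective is to find the least order of a settling observer with prescribed regularity and convergence properties.

\section{Main Results}
\begin{thm}\label{thm:main}
Under Assumption \ref{assum}, the minimal order of a settling observer is given by the following table, where $1\le l\le\infty$.
\begin{center}
\begin{tabular}{l|ccc}
Convergence & May jump & $C^0$ & $C^l$\\ \hline
Local (S2 only) & 4 & 7 & 8\\
Almost global & 4 & 7 & 8\\
Global & 5 & 8 & 8
\end{tabular}
\end{center}
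For quiescent observers of class $C^l$ with $0\le l<\infty$, the minimal order for local or almost global convergence is $7+3l$.
\end{thm}

This follows by combining Theorems \ref{thm:lower}, \ref{thm:ag} and \ref{thm:global} below.

\subsection{Lower Bounds}
\begin{thm}\label{thm:lower}
Under Assumption \ref{assum}, consider a settling observer of order $n$.
\begin{itemize}
\item[1)] One has $n\ge4$. Moreover, $n\ge7$ if it is of class $C^0$, $n\ge8$ if it is of class $C^1$, and $n\ge7+3l$ if it is quiescent and of class $C^l$.
\item[2)] Suppose that $n=4$, or that $n=7$ and the observer is of class $C^0$. Then there is $\phi^*\in(0,2\pi)$ such that $\xi\equiv\xi^*$ is a solution, for every schedule, when the body rests at the attitude $X(\phi^*)$. In particular, the observer is not globally convergent.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The three states that continuity costs come from a surjectivity argument in the spirit of Brockett's condition \cite{brockett}. The mechanism behind item 2) is that an observer of minimal order responds at $\xi^*$ to only one linear functional of $a+g$. This holds for arbitrarily large $a$, although $F$ need not be affine in $a$. The gravity directions compatible with $b$ form a circle, on which that functional takes its nominal value twice.

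\subsection{Almost Globally Convergent Observer Design}
The designs in this subsection and the next contain an internal attitude $\bar R$ and one or two scalar states $w_i$, $i\in\{2,3\}$, with
\begin{equation}\label{eqn:core}
\dot{\bar R}=\bar R\omega^\times,\qquad \dot w_i=e_i\T\bar Ra,\qquad w_i^+=e_i\T\bar R^+v_m .
\end{equation}
Define the errors $E:=\bar RR\T$ and $\tilde w_i:=e_i\T Ev-w_i$. At a sampling instant, $Ee_1=\bar Rb$ and $\tilde w_i=e_i\T\bar Rv_m-w_i$ are known. From \eqref{eqn:plant} and \eqref{eqn:core},
\begin{equation}\label{eqn:err}
\dot E=0,\qquad \dot{\tilde w}_i=e_i\T Eg,\qquad \tilde w_i^+=0 .
\end{equation}
Hence each $w_i$ supplies one scalar observation of gravity, whatever the motion, scaled by the length of the interval. Recovering gravity from integrated accelerations is a standard device in inertial alignment \cite{wu}. Note that
\begin{equation}\label{eqn:sincos}
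e_2\T X(\phi)g=-g_3\sin\phi,\qquad e_3\T X(\phi)g=g_3\cos\phi .
\end{equation}

The first design keeps only $w_2$ and uses the reset
\begin{equation}\label{eqn:jump1}
\bar R^+=X(k_v\tilde w_2)\exp\!\big(k_r(\bar Rb\times e_1)^\times\big)\bar R .
\end{equation}
It is followed by $m\ge0$ complementary filters \cite{mahony}, which are never reset:
\begin{equation}\label{eqn:filter}
\dot{\hat R}_j=\hat R_j\omega^\times+k_o\,\psi(\hat R_{j-1}\hat R_j\T)^\times\hat R_j,\quad j=1,\dots,m,
\end{equation}
with $\hat R_0:=\bar R$ and output $\hat R:=\hat R_m$. Smoothing an impulsive estimate in this manner is a known idea; see the discussion of \cite{berkane2019} in \cite{wang2021}. Let $E_j:=\hat R_jR\T$.

\begin{thm}\label{thm:ag}
Let Assumption \ref{assum} hold and choose
\begin{equation}\label{eqn:gains}
k_o>0,\qquad 0<k_r<1,\qquad 0<k_v<\frac1{\|g\|T_M}.
\end{equation}
Then observer \eqref{eqn:core}, \eqref{eqn:jump1}, \eqref{eqn:filter} has order $4+3m$ and is settling, quiescent and almost globally convergent. It is of class $C^{m-1}$ if $m\ge1$. The error $(\tilde w_2,E,E_1,\dots,E_m)$ is locally exponentially stable at $(0,I_3,\dots,I_3)$, uniformly over motions and schedules.
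\end{thm}
\begin{proof}
See Appendix \ref{app:ag}.
\end{proof}

\subsection{Globally Convergent Observer Design}
The second design keeps both $w_2$ and $w_3$ and uses
\begin{equation}\label{eqn:jump2}
\bar R^+\in X(\vartheta)\,\mathcal S(\bar Rb)\,\bar R,
\end{equation}
where $\vartheta$ is an argument of $\tilde w_3+\mathrm i\tilde w_2$, or any angle if this number vanishes. To obtain a continuous estimate, we store the pending correction in $z\in\mathbb R^3$:
\begin{equation}\label{eqn:z}
\hat R=\exp(z^\times)\bar R,\qquad z^+\in\Log\big(\exp(z^\times)\bar R(\bar R^+)\T\big).
\end{equation}
This reset leaves $\hat R$ unchanged.

Adding a timer to make this estimate smooth would give nine states. The third design avoids this by letting the timer decide when $w_3$ is needed. It has a mode $\mu\in\{2,3\}$ and a single scalar $w$, which plays the role of $w_\mu$ in \eqref{eqn:core}. Thus $w^+=e_{\mu^+}\T\bar R^+v_m$, and we write $\tilde w:=\tilde w_\mu$. The timer $s\in(-T_m/3,\infty)$ and the state $z$ obey
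\begin{equation}\label{eqn:timer}
\dot s=1+\kappa\|\bar Ra+g\|^2,\quad s^+=0,\quad \dot z=-\chi(s)\dot s\,z .
\end{equation}
Here $\kappa:=2T_M/(g_3^2T_m)$, and $\chi\ge0$ is smooth, not identically zero, and supported in $(T_m/3,2T_m/3)$. The output and the remaining resets are \eqref{eqn:jump2} and \eqref{eqn:z}, now with
\begin{align}
\vartheta&=\begin{cases}k_v\tilde w,&\mu=2,\\ \pi,&\mu=3,\ \tilde w<0,\\ 0,&\mu=3,\ \tilde w\ge0,\end{cases}\label{eqn:theta3}\\
\mu^+&=\begin{cases}3,&\mu=2\text{ and }(s\ge2T_M\text{ or }\|v_m\|\ge V),\\ 2,&\text{otherwise}.\end{cases}\label{eqn:mode}
\end{align}
The gain $k_v$ satisfies \eqref{eqn:gains}. The threshold $V>0$ is arbitrary and is not assumed to bound the speed.

\begin{thm}\label{thm:global}
Under Assumption \ref{assum}, the following observers are settling and globally convergent.
\begin{itemize}
\item[1)] The second design with $\hat R=\bar R$. It has order five, and $\hat R(t)=R(t)$ for $t\ge t_2$.
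\item[2)] The second design with \eqref{eqn:z} and $\dot z=-k_oz$, $k_o>0$. It has order eight, is of class $C^0$, and satisfies $\angle(\hat RR\T)\le\pi e^{-k_o(t-t_2)}$ for $t\ge t_2$.
\item[3)] The third design. It has order eight and is of class $C^\infty$.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix \ref{app:global}.
\end{proof}

\begin{rem}
If at least two non-collinear inertial vectors are sampled, every row of the table becomes $3,6,7$. Steps 1 and 3 of Appendix \ref{app:lower} do not depend on the number of vectors. They give $n\ge3$, and $n\ge6$ for class $C^0$. For class $C^1$ they give $n\ge7$ if the observer is not quiescent and $n\ge9$ if it is. Conversely, reset $\bar R$ to the algebraic solution $R$ \cite{shuster}. Then add \eqref{eqn:z}, with $\dot z=-k_oz$ for class $C^0$, or with \eqref{eqn:timer} and $\kappa=0$ for class $C^\infty$.
\end{rem}

\subsection{Observers That Cycle at Rest}
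Condition S2 cannot be dropped from Theorem \ref{thm:main}. An observer can reuse one state for different tasks in successive intervals, much as sensors share a channel under a round-robin protocol \cite{sferlazza}. Call an observer \emph{$p$-settling}, $p\ge1$, if it satisfies S1 and the following version of S2: $G$ is single-valued and $C^1$ near each of the first $p$ jumps of the solution from $\xi^*$ at rest with sampling period $T$, and the $p$th iterate of the map in S2 fixes $\xi^*$ and has a Schur Jacobian there.

\begin{thm}\label{thm:cycle}
Under Assumption \ref{assum}, the minimal order of a $p$-settling observer of class $C^0$ is $3+\lceil4/p\rceil$.
\end{thm}
\begin{proof}
See Appendix \ref{app:cycle}.
\end{proof}

For $p>1$, this theorem asserts local convergence only.

\section{Example}
We evaluate the bounds for the data of \cite{wang2021}; no simulation is involved. There, the magnetic field is horizontal, $T_m=0.09$ s and $T_M=0.11$ s, so $g_1=0$ and $g_3=9.81$. Condition \eqref{eqn:gains} holds for $k_v=0.9$, $k_r=0.8$ and $k_o=18$. With these gains, every diagonal entry \eqref{eqn:diag} of the linearized error map of the seven-state observer is below $0.21$.

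The attitude that this observer misses is $X(\pi)$, where the vehicle lies upside down. At rest in that attitude, $b$, $v_m$ and $e_2\T a$ have the same values as at $I_3$. The eight-state observer in item 2) of Theorem \ref{thm:global} detects it from the sign of $\tilde w_3$. With $k_o=15$, its error is below one degree for $t\ge0.57$ s, for every initial condition, motion and schedule.

\section{Conclusion}
For settling observers with noise-free intermittent measurements of the velocity and of one vector, a continuous attitude estimate requires exactly seven states. Eight are necessary and sufficient if the estimate must also be globally convergent, smooth, or both. These counts concern memory only. Additional states, such as those of \cite{wang2021}, may improve noise rejection, which we have not studied. Sensor biases and asynchronous samples are also outside the scope of the results.

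\appendix
\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Let $f:=F(\xi^*,0,-g)$ and $o_t(\xi):=h(\varphi_t(\xi,-g))$. By S1, $o_t(\xi^*)=I_3$ for $t\in[0,T]$. Let $H_t:T_{\xi^*}\mathcal M\to\mathbb R^3$ be the differential of $o_t$ at $\xi^*$, and define
\begin{align*}
\mathcal N&:=\{\eta: H_t\eta=H_0\eta\ \ \forall t\in[0,T]\},\\
\mathcal W&:=\mathcal N\cap\ker H_0 .
\end{align*}
Let $A,B,K$ be the partial derivatives at $(\xi^*,-g,0)$ of
\[
P(\xi,a,\nu):=G(\varphi_T(\xi,a),\nu,r).
\]
By S2, $A$ is Schur, so $I-A$ is invertible.

We use the following observation repeatedly. Suppose that $\xi_\epsilon$ is reached from $\xi^*$ at a sampling instant, along a motion that starts at $(I_3,0)$ and has attitude $\exp(\epsilon\theta^\times)$ at that instant. Continuing with $(\omega,a)=(0,-g)$ keeps the attitude constant, so S1 gives $o_t(\xi_\epsilon)=\exp(\epsilon\theta^\times)$ on $[0,T]$. If $\xi_0=\xi^*$ and $\xi_\epsilon$ has a one-sided derivative $\eta$ at $\epsilon=0$, it follows that
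\begin{equation}\label{eqn:var}
\eta\in\mathcal N,\qquad H_0\eta=\theta .
\end{equation}

\emph{Step 1: $H_0\mathcal N=\mathbb R^3$ and $f,Af\in\mathcal W$.}
Apply $(\omega,a)=(\epsilon\theta/T,-g)$ for one period. Since $\theta$ is arbitrary, \eqref{eqn:var} gives $H_0\mathcal N=\mathbb R^3$. Therefore
\begin{equation}\label{eqn:b0}
n\ge\dim\mathcal N=3+\dim\mathcal W .
\end{equation}
Next, $H_tf=\frac{d}{dt}o_t(\xi^*)=0$, so $f\in\mathcal W$. Since $T_m<T_M$, the first interval may have length $T+\epsilon$ for small $\epsilon$ of at least one sign. At rest this gives the state $P(\varphi_\epsilon(\xi^*,-g),-g,0)$, whose derivative is $Af$. By \eqref{eqn:var}, $Af\in\mathcal W$.

\emph{Step 2: $\mathcal W$ is not $A$-invariant.}
Fix $c\in\mathbb R^3$. With $\omega=0$, apply $a=-g+\epsilon c$ for one period and $a=-g-\epsilon c$ for the next. The sampled velocities are $\epsilon Tc$ and $0$. By \eqref{eqn:var}, both $\eta_1:=(B+TK)c$ and $A\eta_1-Bc$ lie in $\mathcal W$. Hence
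\begin{equation}\label{eqn:imB}
B\,\mathbb R^3\subseteq\mathcal W+A\mathcal W .
\end{equation}
A body resting at $X(\epsilon)$ produces $v_m=0$, $b=r$ and $a=a_\epsilon:=-X(\epsilon)\T g$. The derivative of $a_\epsilon$ at zero is $r\times g$. Choose a chart at $\xi^*$ and a norm in which $\|A\|<1$. For small $\epsilon$, the map $P(\cdot,a_\epsilon,0)$ is a contraction of a fixed closed ball about $\xi^*$. Its fixed point $\xi_\epsilon$ has derivative $(I-A)^{-1}B(r\times g)$ at zero, by the implicit function theorem.

Consider the motion with $v\equiv0$ that turns uniformly from $I_3$ to $X(\epsilon)$ during the first period and then rests. For small $\epsilon$, the solution from $\xi^*$ lies in the ball at time $T$, so its samples converge to $\xi_\epsilon$. By S1, $h(\xi_\epsilon)=X(\epsilon)$, and thus
\begin{equation}\label{eqn:dc}
H_0(I-A)^{-1}B(r\times g)=r\ne0 .
\end{equation}
If $\mathcal W$ were $A$-invariant, it would be invariant under $(I-A)^{-1}$ and, by \eqref{eqn:imB}, contain the range of $B$. Since $H_0\mathcal W=0$, this contradicts \eqref{eqn:dc}. Together with Step 1, we obtain
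\begin{equation}\label{eqn:W}
\dim\mathcal W\ge1,\qquad \dim\mathcal W=1\ \Rightarrow\ f=0 .
\end{equation}

\emph{Step 3: the cost of regularity.}
For an observer of class $C^0$, one has $h(P(\xi,-g,0))=o_T(\xi)$ near $\xi^*$. Differentiating gives $H_T-H_0=H_0(A-I)$, which has rank three. This map vanishes on $\mathcal N$, so
\begin{equation}\label{eqn:b1}
n\ge6+\dim\mathcal W .
\end{equation}
Suppose now that $f=0$ and that the observer is of class $C^l$, $l<\infty$. With $L:=D_\xi F(\xi^*,0,-g)$, one has $H_t=H_0e^{Lt}$. Equate the $j$th time derivatives of $\hat R$ on the two sides of the first jump at rest, and differentiate with respect to $\xi(0)$. This gives $H_0L^jA=H_0L^je^{LT}$ for $0\le j\le l$. If $O_j$ is the matrix obtained by stacking $H_0,H_0L,\dots,H_0L^j$, then
\[
O_j(A-I)=O_jL\int_0^Te^{Lt}\,dt,\qquad 0\le j\le l .
\]
Hence $\rank(O_jL)\ge\rank O_j$. Moreover, $O_jL$ vanishes on $\mathcal N$, while $H_0\mathcal N=\mathbb R^3$. Therefore $\rank O_{j+1}=3+\rank(O_jL)$. By induction, $\rank(O_lL)\ge3(l+1)$, and so
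\begin{equation}\label{eqn:b2}
n\ge3(l+1)+\dim\mathcal N=6+3l+\dim\mathcal W .
\end{equation}
The bounds $4$, $7$ and $7+3l$ follow from \eqref{eqn:b0} and \eqref{eqn:W}--\eqref{eqn:b2}. For class $C^1$, either $\dim\mathcal W\ge2$ and \eqref{eqn:b1} gives $n\ge8$, or $\dim\mathcal W=1$, so that $f=0$ and \eqref{eqn:b2} gives $n\ge10$. This proves item 1).

\emph{Step 4: an undetected attitude.}
Under the hypotheses of item 2), \eqref{eqn:b0}, \eqref{eqn:W} and \eqref{eqn:b1} give $\mathcal W=\mathbb R\eta_0$ for some $\eta_0\ne0$, and $f=0$. By Step 2, $A\eta_0\notin\mathcal W$. By S2, $G(\xi^*,0,r)=\xi^*$.

Fix any $a\in\mathbb R^3$ and let $Z(a):=F(\xi^*,0,a)$. Starting from rest with $\omega=0$, apply $a$ on $[0,\epsilon)$ and $-g$ on $[\epsilon,T)$. By S1,
\[
o_{t-\epsilon}(\varphi_\epsilon(\xi^*,a))=I_3,\qquad 0\le\epsilon<t<T .
\]
Differentiating at $\epsilon=0$ gives $H_tZ(a)=0$ on $(0,T)$, and hence on $[0,T]$. Thus $Z(a)=\alpha(a)\eta_0$ for a scalar $\alpha(a)$. The velocity sampled at time $T$ is $\epsilon(a+g)$, so \eqref{eqn:var} gives
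\[
\alpha(a)A\eta_0+K(a+g)\in\mathcal W .
\]
Apply a linear functional that vanishes on $\mathcal W$ and equals one at $A\eta_0$. We find $\lambda\in\mathbb R^3$, independent of $a$, such that
\begin{equation}\label{eqn:linear}
F(\xi^*,0,a)=\big(\lambda\T(a+g)\big)\eta_0\qquad\forall a\in\mathbb R^3 .
\end{equation}
Whenever $\lambda\T(a+g)=0$, the point $\xi^*$ is an equilibrium of the flow and $P(\xi^*,a,0)=\xi^*$. Consequently $\lambda\T(r\times g)=0$ would imply $B(r\times g)=0$, contradicting \eqref{eqn:dc}.

The $2\pi$-periodic function $\phi\mapsto\lambda\T(g-X(\phi)\T g)$ therefore has a simple zero at $\phi=0$. It has opposite signs just after $0$ and just before $2\pi$, so it has another zero $\phi^*\in(0,2\pi)$. A body resting at $X(\phi^*)$ produces $\omega=0$, $a=-X(\phi^*)\T g$, $v_m=0$ and $b=r$. With these signals, both the flow and the jumps leave $\xi^*$ fixed. This proves item 2).

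\subsection{Proof of Theorem \ref{thm:ag}}\label{app:ag}
Each filter adds one degree of regularity, starting with the continuous signal $\hat R_1$. The errors satisfy \eqref{eqn:err} and
\begin{align}
E^+&=X(k_v\tilde w_2)\exp\!\big(k_r(Ee_1\times e_1)^\times\big)E,\label{eqn:Ejump}\\
\dot E_j&=k_o\,\psi(E_{j-1}E_j\T)^\times E_j,\qquad E_0=E .\label{eqn:Ej}
\end{align}
These equations do not involve the motion. Since $e_2\T g=0$, zero error is invariant. This gives S1 and quiescence, with $w_2=0$ and all attitudes equal to $I_3$ at $\xi^*$.

With $E=\exp(\theta^\times)$, the linearization from $t_k$ to $t_{k+1}$ sends $\tilde w_2$ to zero, multiplies $\theta_2$ and $\theta_3$ by $1-k_r$, and gives
\[
\theta_1\mapsto(1-c_k)\theta_1+k_v\tilde w_2+k_v\tau_kg_1\theta_3,
\]
where $c_k:=k_vg_3\tau_k\in[c,1)$ and $c:=k_vg_3T_m>0$. Order the variables as $\tilde w_2,\theta_2,\theta_3,\theta_1$, followed by the filter errors. The Jacobian is then lower triangular, with diagonal
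\begin{equation}\label{eqn:diag}
0,\ 1-k_r,\ 1-k_r,\ 1-c_k,\ e^{-k_o\tau_k},\dots,e^{-k_o\tau_k}.
\end{equation}
This gives S2. Lemma \ref{lem:tri} and the bound $\tau_k\le T_M$ give the stability claim.

\emph{Convergence of $E$.}
Fix the motion and the schedule, and discard the null set on which $E(0)e_1=-e_1$. We can then write $E(0)=X(\phi_0)\exp(\beta_0u^\times)$, with a unit vector $u\perp e_1$ and $\beta_0\in[0,\pi)$. If $E=X(\phi)\exp(\beta u^\times)$, then $Ee_1\times e_1=-\sin\beta\,X(\phi)u$. Thus \eqref{eqn:Ejump} gives $E(t_k)=X(\phi_k)\exp(\beta_ku^\times)$, where
\[
\beta_{k+1}=\beta_k-k_r\sin\beta_k,\quad \phi_{k+1}=\phi_k+k_v\tilde w_2(t_{k+1}^-).
\]
Since $\sin\beta/\beta$ decreases on $(0,\pi)$, the sequence $\beta_k$ tends to zero geometrically. For $k\ge1$, \eqref{eqn:err} and \eqref{eqn:sincos} give
\begin{align}
\phi_{k+1}&=\phi_k+k_v\tau_k\,e_2\T X(\phi_k)\exp(\beta_ku^\times)g\nonumber\\
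&=\phi_k-c_k\sin\phi_k+\delta_k(\phi_k),\label{eqn:circle}
\end{align}
with $|\delta_k|,|\delta_k'|\le k_vT_M\|g\|\beta_k\le\beta_k$. The distance $d_k\in[0,\pi]$ from $\phi_k$ to $2\pi\mathbb Z$ therefore satisfies
\[
d_{k+1}\le d_k-c\sin d_k+\beta_k .
\]
As $\sum_k\beta_k<\infty$, the sequence $d_k$ converges and $\sum_k\sin d_k<\infty$. Its limit is thus $0$ or $\pi$. In the first case, $d_{k+1}\le(1-c/2)d_k+\beta_k$ for large $k$, so $E\to I_3$ exponentially.

At most one value of $\phi_1$ modulo $2\pi$ leads to the second case. Indeed, each map \eqref{eqn:circle} has derivative at least $1-k_vT_M\|g\|>0$, so it is a diffeomorphism of the circle and distinct orbits remain distinct. For large $k$, its derivative on $|\phi-\pi|\le\pi/3$ is at least $1+c/2-\beta_k\ge1$. Two distinct orbits cannot then both tend to $\pi$. For fixed $\bar R(0)$, the maps \eqref{eqn:circle} do not depend on $w_2(0)$, and $\phi_1$ is affine in $w_2(0)$ with slope $-k_v$. Only countably many $w_2(0)$ are therefore exceptional. By Fubini's theorem, $E\to I_3$ exponentially for almost all $(\bar R(0),w_2(0))$.

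\emph{Convergence of the filters.}
Suppose that $E_{j-1}\to I_3$ exponentially. Let $\bar q$ and $q$ be unit quaternions of $E_{j-1}$ and $E_j$, with $q$ continuous. Then \eqref{eqn:Ej} reads $\dot q=k_o(\bar q\T q)\big(\bar q-(\bar q\T q)q\big)$. As for any Rayleigh quotient flow \cite{helmke}, $q=x/\|x\|$ for a solution $x$ of a linear equation, here
\[
\dot x=k_o(\bar q\bar q\T-I_4)x,\qquad x(0)=q(0).
\]
The norm of $x$ is nonincreasing. Write $x=(x_s,x_v)\in\mathbb R\times\mathbb R^3$ and $\Delta:=\bar q\bar q\T-\operatorname{diag}(1,0,0,0)$, which decays exponentially. Then
\[
\dot x_s=k_o(\Delta x)_s,\qquad \dot x_v=-k_ox_v+k_o(\Delta x)_v .
\]
Hence $x_v\to0$ exponentially, and $x_s$ has a limit that depends linearly on $x(0)$. This linear functional is not zero. To see this, choose $t^*$ with $k_o\int_{t^*}^\infty\|\Delta\|\,dt<1$. The solution with $x(t^*)=(1,0,0,0)$, extended back to $t=0$, has a positive limit $x_s$. Thus $E_j\to I_3$ exponentially unless $q(0)$ lies in a hyperplane. Induction on $j$ and Fubini's theorem complete the proof.

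\subsection{Proof of Theorem \ref{thm:global}}\label{app:global}
In all three observers, \eqref{eqn:jump2} gives $E^+e_1=e_1$. Hence, for $k\ge1$, one has $E(t_k)=X(\phi_k)$, and the errors $\tilde w_i$ vanish at $t_k$. By \eqref{eqn:err} and \eqref{eqn:sincos}, whichever of them is in use satisfies
\begin{equation}\label{eqn:res}
\begin{aligned}
\tilde w_2(t_{k+1}^-)&=-\tau_kg_3\sin\phi_k,\\
\tilde w_3(t_{k+1}^-)&=\tau_kg_3\cos\phi_k .
\end{aligned}
\end{equation}
Let $\xi^*$ have $\bar R=I_3$, all other real states zero, and $\mu=2$ in the third design. For a solution from $\xi^*$ along a motion from $(I_3,0)$, \eqref{eqn:res} also holds for $k=0$ with $\phi_0=0$. Then $X(\vartheta)=I_3$ at every jump, and $z$, where present, stays zero. This proves S1.

\emph{Items 1) and 2).}
By \eqref{eqn:res}, $\tilde w_3+\mathrm i\tilde w_2=\tau_kg_3e^{-\mathrm i\phi_k}$, so $E=I_3$ for $t\ge t_2$. In item 2), $\hat RR\T=\exp(z^\times)$ from then on, $\|z(t_2)\|\le\pi$, and later jumps do not increase $\|z\|$. This gives the stated bound. The jump map is smooth near the nominal point in S2, where $\bar Rb=e_1$, $\tilde w_3=Tg_3>0$ and $z=0$. At rest, the second iterate of the map on $(\bar R,w_2,w_3)$ is constant, so the Jacobian of this map is nilpotent. The state $z$ adds the diagonal block $e^{-k_oT}I_3$ to a block triangular Jacobian. This proves S2.

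\emph{Item 3).}
At the nominal point in S2, $s=T<2T_M$ and $v_m=0$. Nearby, $\mu^+=2$ and the jump map is smooth. In the variables $(\tilde w,s,\theta_2,\theta_3,\theta_1,z)$, the Jacobian in S2 is lower triangular with diagonal
\[
0,\ 0,\ 0,\ 0,\ 1-k_vg_3T,\ \varrho,\ \varrho,\ \varrho,
\]
where $\varrho:=\exp(-\int\chi)<1$. This proves S2.

Since $\dot s\ge1$, one has $s>2T_m/3$ just before every jump and $s<T_m/3$ just after it. Thus $\dot z=0$ on both sides of $t_k$, and the continuous function $\hat R$ solves $\dot{\hat R}=\hat R\omega^\times$ in a neighborhood of $t_k$. Between jumps, all states solve a smooth differential equation. Hence the observer is of class $C^\infty$.

Let $d_k:=\angle E(t_k)$ for $k\ge1$. By \eqref{eqn:theta3} and \eqref{eqn:res},
\[
d_{k+1}=\begin{cases}d_k-k_vg_3\tau_k\sin d_k,&\mu(t_k)=2,\\ \min\{d_k,\pi-d_k\},&\mu(t_k)=3.\end{cases}
\]
The sequence is nonincreasing, and mode 3 never occurs twice in succession. Hence $d_k\to0$ geometrically, unless $d_k=\pi$ for all $k\ge1$.

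Suppose the latter. Then $\mu(t_k)=2$ for all $k\ge1$, so \eqref{eqn:mode} gives $s(t_{k+1}^-)<2T_M$ and $\|v(t_{k+1})\|<V$ for all $k\ge1$. Since $E=X(\pi)$ and $\bar Ra=E(\dot v-g)$, the third component of $\bar Ra+g$ is $2g_3-\dot v_3$. By \eqref{eqn:timer} and the Cauchy--Schwarz inequality,
\[
\big(2g_3\tau_k-v_3(t_{k+1})+v_3(t_k)\big)^2\le\frac{2T_M\tau_k}{\kappa}\le g_3^2\tau_k^2 .
\]
Therefore $v_3(t_{k+1})-v_3(t_k)\ge g_3T_m$ for all $k\ge1$, which contradicts $\|v(t_{k+1})\|<V$. Hence $d_k\to0$.

Finally, for $k\ge1$ the flow on $[t_k,t_{k+1})$ multiplies $z$ by $\varrho$. By \eqref{eqn:z} and the triangle inequality for angles,
\[
\|z(t_{k+1})\|\le\varrho\|z(t_k)\|+d_k+d_{k+1}.
\]
Since $\|z\|$ does not increase during flows, $z\to0$ and $\hat RR\T=\exp(z^\times)E\to I_3$.

\subsection{Proof of Theorem \ref{thm:cycle}}\label{app:cycle}
\emph{Lower bound.}
Let $\xi_j^*$, with $j$ taken modulo $p$, be the sampled states of the solution from $\xi^*$ at rest. Each of them satisfies S1. Define $H_t^j$, $\mathcal N_j$ and $\mathcal W_j$ at $\xi_j^*$ as in Appendix \ref{app:lower}, and let $A_j,B_j$ be the derivatives of $P$ with respect to $\xi$ and $a$ at $(\xi_j^*,-g,0)$. Starting the motions of Steps 1 and 2 from $\xi_{j-1}^*$ gives
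\[
H_0^j\mathcal N_j=\mathbb R^3,\qquad B_j\mathbb R^3\subseteq\mathcal W_{j+1}+A_j\mathcal W_j .
\]
The argument for \eqref{eqn:dc}, applied to the $p$th iterate of $P(\cdot,a_\epsilon,0)$, shows that the $B_j$ are not all zero. Hence $\sum_j\dim\mathcal W_j\ge1$.

Continuity of $\hat R$ gives $D_j:=H_T^j-H_0^j=H_0^{j+1}A_j-H_0^j$. By telescoping,
\[
\sum_{j=0}^{p-1}D_jA_{j-1}\cdots A_0=H_0^0(A_{p-1}\cdots A_0-I),
\]
and the right-hand side has rank three. Since $D_j$ vanishes on $\mathcal N_j$,
\[
3\le\sum_{j=0}^{p-1}(n-3-\dim\mathcal W_j)\le p(n-3)-1 .
\]
Thus $n\ge3+\lceil4/p\rceil$.

\emph{Upper bound.}
Theorem \ref{thm:ag} covers $p=1$. For $p\ge2$, the state consists of $\hat R$, which is never reset, a sample counter modulo $p$, and one or two scalars. In each interval, a scalar $y$ performs one of the following tasks, and is loaded for it at the sample that opens the interval.
\begin{itemize}
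\item Task $\mathsf L$: $y^+=e_2\T\hat Rv_m$ and $\dot y=e_2\T\hat Ra$.
\item Task $\mathsf C_i$: $\dot y=0$, and the term $y\,e_i^\times\hat R$ is added to $\dot{\hat R}=\hat R\omega^\times$. For $i=2,3$, the load is $y^+=e_i\T(\hat Rb\times e_1)/T_M$. Task $\mathsf C_1$ directly follows $\mathsf L$ and has the load $y^+=(e_2\T\hat Rv_m-y)/(g_3T_M^2)$.
\item Idle: $y^+=0$ and $\dot y=0$.
\end{itemize}
For $p\ge4$, one scalar performs $\mathsf C_2,\mathsf C_3,\mathsf L,\mathsf C_1$. For $p=2,3$, one scalar performs $\mathsf C_2,\mathsf C_3$ while another performs $\mathsf L,\mathsf C_1$. Any remaining intervals of the cycle are idle. The orders are four and five, as required.

Let $\xi^*$ have $\hat R=I_3$, zero scalars, and the counter at the start of a cycle. During task $\mathsf L$, the quantity $e_2\T\hat RR\T v-y$ has derivative $e_2\T\hat RR\T g$. This remains true when $\mathsf C_2$ runs simultaneously, because $e_2\T e_2^\times=0$. Hence all corrections vanish when $\hat R=R$, which proves S1.

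Write $\hat RR\T=\exp(\theta^\times)$. To first order, $\mathsf C_2$ and $\mathsf C_3$ multiply $\theta_2$ and $\theta_3$, respectively, by $1-\tau/T_M$, where $\tau$ is the duration of the task. Tasks $\mathsf L$ and $\mathsf C_1$, of durations $\tau'$ and $\tau''$, multiply $\theta_1$ by $1-\tau'\tau''/T_M^2$ and add a multiple of $\theta_3$. Over a cycle, the linearized map on $(\theta_2,\theta_3,\theta_1)$ is therefore lower triangular with diagonal entries in $[0,1)$. At rest, the scalars loaded at the start of a cycle are functions of $\hat R$ alone, so the remaining eigenvalues of the full Jacobian are zero. The observer is thus $p$-settling.

\begin{thebibliography}{99}
\bibitem{shuster} M. D. Shuster and S. D. Oh, ``Three-axis attitude determination from vector observations,'' \emph{J. Guidance and Control}, vol. 4, no. 1, 1981.
\bibitem{mahony} R. Mahony, T. Hamel, and J.-M. Pflimlin, ``Nonlinear complementary filters on the special orthogonal group,'' \emph{IEEE Trans. Autom. Control}, vol. 53, no. 5, 2008.
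\bibitem{bonnabel} S. Bonnabel, P. Martin, and P. Rouchon, ``Symmetry-preserving observers,'' \emph{IEEE Trans. Autom. Control}, vol. 53, no. 11, 2008.
\bibitem{hua} M.-D. Hua, P. Martin, and T. Hamel, ``Stability analysis of velocity-aided attitude observers for accelerated vehicles,'' \emph{Automatica}, vol. 63, 2016.
\bibitem{berkane2019} S. Berkane and A. Tayebi, ``Attitude estimation with intermittent measurements,'' \emph{Automatica}, vol. 105, 2019.
\bibitem{karafyllis} I. Karafyllis and C. Kravaris, ``From continuous-time design to sampled-data design of observers,'' \emph{IEEE Trans. Autom. Control}, vol. 54, no. 9, 2009.
\bibitem{khosravian} A. Khosravian, J. Trumpf, R. Mahony, and T. Hamel, ``Recursive attitude estimation in the presence of multi-rate and multi-delay vector measurements,'' in \emph{Proc. American Control Conf.}, 2015.
\bibitem{ferrante} F. Ferrante and A. Seuret, ``Observer design for linear aperiodic sampled-data systems: A hybrid systems approach,'' arXiv:2102.10652, 2021.
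\bibitem{wang2021} M. Wang and A. Tayebi, ``Nonlinear attitude estimation using intermittent linear velocity and vector measurements,'' arXiv:2109.10872, 2021.
\bibitem{wang2022} M. Wang and A. Tayebi, ``Nonlinear attitude estimation using intermittent and multi-rate vector measurements,'' arXiv:2210.11510, 2022.
\bibitem{melis} A. Melis, S. Berkane, R. Mahony, and T. Hamel, ``Complementary filtering on SO(3) for attitude estimation with scalar measurements,'' arXiv:2604.08099, 2026.
\bibitem{abi} A. Abi, M. Boughellaba, M. Wang, and A. Tayebi, ``Reduced order observers for monocular visual inertial odometry,'' arXiv:2609.26612, 2026.
\bibitem{bhat} S. P. Bhat and D. S. Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \emph{Systems \& Control Letters}, vol. 39, no. 1, 2000.
\bibitem{brockett} R. W. Brockett, ``Asymptotic stability and feedback stabilization,'' in \emph{Differential Geometric Control Theory}. Birkh\"auser, 1983.
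\bibitem{wu} Y. Wu and X. Pan, ``Velocity/position integration formula, Part I: Application to in-flight coarse alignment,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol. 49, no. 2, 2013.
\bibitem{sferlazza} A. Sferlazza, S. Tarbouriech, and L. Zaccarian, ``State observer with Round-Robin aperiodic sampled measurements with jitter,'' \emph{Automatica}, vol. 129, 2021.
\bibitem{helmke} U. Helmke and J. B. Moore, \emph{Optimization and Dynamical Systems}. Springer, 1994.
\end{thebibliography}

\end{document}
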